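\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lk}{\mathcal{L}}

\title{Optimal Policies and the Price of Decentralization in Slowly Changing Partially Observable Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work solves, up to an error of order $\eps^2\log^2(1/\eps)$, the control problem faced by networked agents whose hidden state changes with probability of order $\eps$ per step. The benchmark is the best history-dependent policy that uses one exchange between neighbors per step. We construct a policy with this accuracy, and an off-policy scheme that learns it without knowing the transitions or the rewards. For generic models, the optimal average reward is $g-A\eps\log(1/\eps)-B_G\eps+o(\eps)$, where only $B_G$ depends on the graph. The resulting price of decentralization is a divergence-weighted graph distance in two natural cases, and is NEXP-hard to compute in general. We also show that one-step actor-critic updates driven by social learning follow the myopic policy gradient. They can lose a constant amount of reward even though their tracking error vanishes.
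\end{abstract}

\section{Introduction}
Agents that control a common environment must infer its state and coordinate their actions at the same time. When each agent has its own noisy observations, the task is a decentralized partially observable Markov decision process (Dec-POMDP), which is NEXP-hard even over a finite horizon~\cite{NEXP}. For this reason, multi-agent reinforcement learning (MARL) algorithms are seldom compared with the optimal decentralized policy.

Zhaikhan, Khammassi, and Sayed~\cite{ZKS} singled out a regime that looks more tractable. The state changes with a small probability of order $\eps$, and neighbors communicate once per step. Adaptive social learning~\cite{ASL} then tracks the state with error probability $O(\eps\log(1/\eps))$~\cite{Malek2}. Their scheme, MARL+SL, inserts these estimates into an off-policy actor-critic method~\cite{Suttle}. They bound the distance between its parameters and those of a fully observed run, for a fixed discount factor and summable step sizes. This leaves the underlying questions open. What is the best reward that the network can earn, how does it depend on the graph, and can it be learned?

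This paper answers these questions. The first finding is that accurate tracking is not enough. An accurate estimator reacts to a transition long after the action that caused it. A one-step update therefore gives that action almost no credit, and the actor optimizes only the immediate reward.

The second finding is that the Dec-POMDP can nevertheless be solved to high accuracy. The agents form one belief from the data that have reached everyone, and solve a static team problem for the data still in transit. No decentralized policy improves on this by more than $O(\eps^2\log^2(1/\eps))$. This error is far below the cost of partial observability, which has order $\eps\log(1/\eps)$. It is also small enough to expose the exact cost of the graph, which has order $\eps$.

The contributions are the following: 1) we prove that the mean actor update of MARL+SL is myopic, uniformly in the discount factor; 2) we reduce the infinite-horizon networked Dec-POMDP to a static team problem, with a converse that covers all policies; 3) we give a lagged learning scheme that comes within $o(\eps)$ of the optimum after polylogarithmically many state changes; 4) we determine the exact price of decentralization; and 5) we evaluate this price for additive and for strictly coordinated tasks, and show that it is NEXP-hard in general.

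Section~\ref{sec:art} reviews earlier work, and Section~\ref{sec:model} sets up the model. The method appears in Section~\ref{sec:alg}, the theorems in Section~\ref{sec:theory}, and two examples in Section~\ref{sec:examples}. Section~\ref{sec:conclusion} concludes. Proofs are in the appendices.

\section{State of the art}\label{sec:art}
\subsection{Decentralized control}
Static team problems go back to~\cite{Radner}. The common information approach~\cite{NMT} turns a problem with delayed sharing into a dynamic program over beliefs and decision rules, but does not solve that program. Quasi-polynomial approximations are available under rank-type observability conditions~\cite{GMR,LiuZhang}, which we do not impose. Acting greedily on fully observed values is the QMDP heuristic~\cite{QMDP}, and its team version is the Bayesian game heuristic of~\cite{Emery}. Our policy belongs to this family. What is new is the proof of its optimality, and the evaluation of its reward.

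\subsection{Tracking and social learning}
For a centralized observer of an uncontrolled slow chain, Khasminskii and Zeitouni~\cite{KZ} found the leading $\eps\log(1/\eps)$ term of the optimal error probability. Square loss is treated in~\cite{Golubev}. Adaptive social learning achieves the same order~\cite{Malek2}. The works~\cite{DHS,PolicyEval} bound the disagreement between decentralized and centralized filters or critics.

The closest result on the role of the graph is due to Carpentiero, Scala, Matta, and Sayed~\cite{Limit}. For a fixed hypothesis, they compute the exact loss of the best decentralized classifier in terms of graph distances. We use their description of the information available to each agent. In our problem the state moves, the agents influence it, and their decisions are coupled.

Our renewal calculations use the Shiryaev--Roberts statistic in the manner of~\cite{Pollak,Goldie}. We claim no novelty for the special case of one observer and no control.

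\subsection{Learning from estimated states}
Temporal difference learning on observations can fail when distinct states are confused~\cite{SJJ}. Known delays also misalign its updates, and buffering repairs this~\cite{Sintes}. The failure studied here persists as the probability of confusion tends to zero, and the delay behind it is random and unobserved. Our remedy uses a past--action--future moment identity of the kind found in spectral learning~\cite{HKZ}.

\section{Multi-Agent Model}\label{sec:model}
The agents $\mathcal K=\{1,\dots,K\}$ are the nodes of a graph $G$. The state space $\mathcal S$ has $S\ge2$ elements, and all action and observation sets are finite. Step $n$ proceeds as follows.
\begin{itemize}
\item Agent $k$ observes $\xi_{k,n}\sim\Lk_k(\cdot|s_n)$. Given $s_n$, these observations are independent of each other and of the past. We write $\xi_n=\{\xi_{k,n}\}_k$ and $\Lk=\prod_k\Lk_k$.
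\item Neighbors exchange one message.
\item The agents take the joint action $a_n=\{a_{k,n}\}_k$. They receive rewards $|r_{k,n}|\le R_{\max}$, whose law depends only on $(s_n,a_n)$. The network average $\bar r_n$ has mean $r(s_n,a_n)$.
\item The state moves from $i$ to $j\ne i$ with probability $\eps q_{ij}(a_n)$.
\end{itemize}
The transition matrix under action $a$ is thus $I+\eps Q^a$, where $Q^a$ has zero row sums. All data except $\eps$ are fixed, and $\eps$ is sufficiently small. The symbols $C,c>0$ and $O(\cdot)$ denote constants that depend only on the fixed data.

\begin{assumption}[\textbf{Strongly connected graph}]\label{as:graph}
The graph $G$ is strongly connected and known to the agents. \qed
\end{assumption}
\begin{assumption}[\textbf{Likelihood functions}]\label{as:lik}
The likelihoods are strictly positive and known to the agents. Moreover, $\Lk(\cdot|i)\neq\Lk(\cdot|j)$ for $i\ne j$. \qed
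\end{assumption}

For $\ell\ne k$, let $d_{\ell k}$ be the number of hops from $\ell$ to $k$, minus one. Put $d_{kk}=0$ and $d\triangleq\max_{\ell,k}d_{\ell k}$. A policy is \emph{admissible} if $a_{k,n}$ is a function of
\begin{equation}
\{\xi_{\ell,m}:\ \ell\in\mathcal K,\ m\le n-d_{\ell k}\}
\end{equation}
and of an independent shared random seed. This covers every protocol with one exchange per step, whatever its memory or message size. As in~\cite{ZKS}, rewards are used for training and are not inputs to the policy. Define
\begin{equation}
J(\pi)\triangleq\liminf_{N\to\infty}\frac1N\sum_{n<N}\E\, r(s_n,a_n),\qquad J_G^\star\triangleq\sup_{\pi\ \text{admissible}}J(\pi).
\end{equation}
We use the average reward because a fixed discounted horizon ends before the state is likely to move. The complete graph has $d=0$ and gives the centralized optimum $J^\star_{\rm cen}$.

Suppose that every deterministic stationary state-feedback policy yields an irreducible chain. Then there are a unique scalar $g$ and a vector $h$, unique up to an additive constant, such that~\cite[Ch.~8]{Puterman}
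\begin{equation}\label{eq:gap}
\Delta(i,a)\triangleq g-r(i,a)-(Q^ah)(i)\quad\text{satisfies}\quad\min_a\Delta(i,a)=0\quad\text{for all }i.
\end{equation}
Neither depends on $\eps$, and $g$ is the optimal reward under full observation.

\begin{assumption}[\textbf{Fully observed problem}]\label{as:mdp}
The irreducibility condition above holds, and $\Delta(i,\cdot)$ has a unique zero $a^i$ for every state $i$. \qed
\end{assumption}

Assumptions~\ref{as:graph}--\ref{as:mdp} hold throughout. Let $Q^\star$ be the generator with rates $q^\star_{ij}\triangleq q_{ij}(a^i)$, and let $\nu$ be its stationary law. We write $\E_i$ and $\PP_i$ when the observations are i.i.d.\ from $\Lk(\cdot|i)$. For $i\ne j$, set
\begin{equation}
\Delta_{ij}\triangleq\Delta(j,a^i),\quad
\Lambda^{ij}_n\triangleq\frac{\Lk(\xi_n|j)}{\Lk(\xi_n|i)},\quad
D_{\ell,ij}\triangleq\E_j\log\frac{\Lk_\ell(\xi_\ell|j)}{\Lk_\ell(\xi_\ell|i)},\quad
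D_{ij}\triangleq\sum_\ell D_{\ell,ij}.
\end{equation}
Thus $\Delta_{ij}$ is the cost per step of overlooking a change from $i$ to $j$. Finally, let
\begin{equation}
\lambda\triangleq\max_{i\ne j}\sum_\xi\sqrt{\Lk(\xi|i)\Lk(\xi|j)}<1,\qquad
L\triangleq\left\lceil\frac{2\log(1/\eps)}{\log(1/\lambda)}\right\rceil ,
\end{equation}
so that $\lambda^L\le\eps^2$.

\section{MARL+Lagged social learning}\label{sec:alg}
During training, the actions are drawn i.i.d.\ from a fixed behavioral policy $b(a)=\prod_kb_k(a_k)>0$.

\subsection{The one-step scheme}
In MARL+SL~\cite{ZKS}, agent $k$ holds a hard estimate $\tilde s_{k,n}$ of the state. With a Boltzmann target policy $\pi_k(u|i)\propto\exp\theta_k^u(i)$, a critic $\omega$, and a discount factor $\gamma$, it computes
\begin{align}
\rho_n&=\prod_\ell\frac{\pi_\ell(a_{\ell,n}|\tilde s_{\ell,n})}{b_\ell(a_{\ell,n})},\qquad
\delta_{k,n}=r_{k,n}+\gamma\omega(\tilde s_{k,n+1})-\omega(\tilde s_{k,n}),\\
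\Psi^u_{k,n}(i)&=\I\{\tilde s_{k,n}=i\}\big(\I\{a_{k,n}=u\}-\pi_k(u|i)\big).
\end{align}
The parameter $\theta^u_k(i)$ moves along $\rho_n\delta_{k,n}\Psi^u_{k,n}(i)$. The critics are averaged over the network, and their common value is at equilibrium when
\begin{equation}\label{eq:critic}
\sum_k\E\big[\rho_n\delta_{k,n}\I\{\tilde s_{k,n}=i\}\big]=0\quad\text{for all }i.
\end{equation}

\subsection{The team policy}
In the proposed method, each agent forwards the newest record it holds from every agent. At time $n$, all observations up to time $n-d$ are then common. The remaining ones form $Y=(\xi_{n-d+1},\dots,\xi_n)$, and agent $k$ sees the entries $\xi_{\ell,m}$ of $Y$ with $m\le n-d_{\ell k}$. A \emph{team rule} $\phi$ maps $Y$ to a joint action whose $k$th component depends only on those entries. The set of team rules is finite and does not depend on $\eps$. For weights $z\in\mathbb R_+^S$, define
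\begin{equation}\label{eq:team}
\alpha_s(\phi)\triangleq\E_s\Delta(s,\phi(Y)),\qquad T(z)\triangleq\min_\phi\,\langle z,\alpha(\phi)\rangle .
\end{equation}

The policy uses a model $(\hat q,\hat\Delta)$ of $(q^\star,\Delta)$. Let $\hat\alpha$ be defined as $\alpha$ with $\hat\Delta$ in place of $\Delta$, and put
\begin{equation}
\hat s_t\triangleq\arg\max_s\prod_{\tau=t-L+1}^{t}\Lk(\xi_\tau|s),\qquad
R^{ij}\triangleq\sum_{m=1}^{L}\ \prod_{\tau=n-d-m+1}^{n-d}\Lambda^{ij}_\tau .
\end{equation}
At time $n\ge 2L+d$, every agent computes the reference state $i=\hat s_{n-d-L}$ and then
\begin{equation}\label{eq:policy}
\hat z(i)=1,\qquad \hat z(j)=\eps\hat q_{ij}R^{ij}\ \ (j\ne i),\qquad
\phi_n=\arg\min_\phi\,\langle\hat z,\hat\alpha(\phi)\rangle .
\end{equation}
It plays its own component of $\phi_n(Y)$. Ties are broken in a fixed common order, and earlier actions are arbitrary. The unnormalized belief $\hat z$ uses only common data, so all agents select the same rule and the policy is admissible.

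We call the model \emph{$\zeta$-accurate} if, for all $i\ne j$ and all $a$,
\begin{equation}
\hat q_{ij}\ge\eps,\qquad|\hat q_{ij}-q^\star_{ij}|\le\zeta,\qquad|\hat\Delta(i,a)-\Delta(i,a)|\le\zeta,\qquad\hat\Delta(i,a^i)=0 .
\end{equation}

\subsection{Lagged estimation of the model}
The effect of $a_m$ is measured $L$ steps later. For $j\ne i$, let
\begin{equation}\label{eq:M}
M^{ij}_m(a)\triangleq\I\{\hat s_m=i\}\left[\frac{\I\{a_m=a\}}{b(a)}\I\{\hat s_{m+L+1}=j\}-\I\{\hat s_{m+L}=j\}\right].
\end{equation}
With sums over $L\le m<L+N$, set
\begin{equation}\label{eq:est}
\hat q_{ij}(a)=\max\left\{\eps,\frac{\sum_mM^{ij}_m(a)}{\eps\sum_m\I\{\hat s_m=i\}}\right\},\qquad
\hat r(i,a)=\frac{\sum_m\I\{\hat s_m=i,\,a_m=a\}\,\bar r_m}{b(a)\sum_m\I\{\hat s_m=i\}},
\end{equation}
where $0/0=0$. Solving~\eqref{eq:gap} for these estimates gives $\hat\Delta$ and optimal actions $\hat a^i$, and we take $\hat q_{ij}=\hat q_{ij}(\hat a^i)$. Algorithm~\ref{alg} lists the steps. It has no inner consensus loop.

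\begin{algorithm}[h]
\caption{Lagged learning of the team policy}\label{alg}
\begin{algorithmic}[1]
\For{$n=0,1,2,\dots$, at each agent $k$}
\State Observe $\xi_{k,n}$ and form the record $(\xi_{k,n},a_{k,n-1},r_{k,n-1})$.
\State Exchange with the neighbors the newest record held from each agent.
\State Take the action $a_{k,n}\sim b_k$ and receive $r_{k,n}$.
\State If $m=n-d-L-1\ge L$, add the terms of index $m$ to the sums in~\eqref{eq:est}.
\EndFor
\State \textbf{Target policy} $\pi_N$ after $N$ updates: rule~\eqref{eq:policy} with the model from~\eqref{eq:est}.
\end{algorithmic}
\end{algorithm}

\section{Theoretical results}\label{sec:theory}
We begin with the one-step scheme. In the next two statements, the system is in steady state under the behavioral policy. Each $\tilde s_{k,n}$ is an arbitrary time-invariant function of the observations up to time $n$, with $\PP(\tilde s_{k,n}\ne s_n)\le p$. Adaptive social learning provides such estimates with $p=O(\eps\log(1/\eps))$~\cite{Malek2}. Let $\mathcal F_n$ be the whole history, including the states, just before $a_n$ is drawn. Let $\Lambda_{\max}$ be the largest value of any $\Lambda^{ij}$.

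\begin{lemma}[\textbf{Action blindness}]\label{lem:blind}
For every $m\ge1$ and $v:\mathcal S\to[0,1]$,
\begin{equation}
\E\max_{a,a'}\Big|\E[v(\tilde s_{k,n+m})|\mathcal F_n,a_n=a]-\E[v(\tilde s_{k,n+m})|\mathcal F_n,a_n=a']\Big|\le C\eps\Lambda_{\max}^m(p+\eps m).
\end{equation}
\end{lemma}

An action has an effect of order $\eps$ on the true state. For adaptive social learning, the lemma shows that its effect on the estimate is $o(\eps)$ at all lags up to $c\log(1/\eps)$. This explains the lag in~\eqref{eq:M}, and it has the following consequence.

\begin{theorem}[\textbf{Myopia of one-step learning}]\label{th:myopia}
Let $p+\eps\le c$. For every $\gamma\in(0,1)$ and all actor parameters, \eqref{eq:critic} has a unique solution $\omega$. With this critic,
\begin{equation}
\Big|\E[\rho_n\delta_{k,n}\Psi^u_{k,n}(i)]-\E[\rho_nr_{k,n}\Psi^u_{k,n}(i)]\Big|\le C(p+\eps)\,\pi_k(u|i)\big(1-\pi_k(u|i)\big).
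\end{equation}
The constants do not depend on $\gamma$, the actor parameters, or the estimator.
\end{theorem}

Both statements are proved in Appendix~\ref{app:myopia}. The critic drops out of the mean actor update, however long the horizon. Section~\ref{sec:examples} shows that the resulting loss can be constant.

We turn to the main result. Let $e_i$ be the $i$th basis vector, and define
\begin{equation}\label{eq:V}
z^i\triangleq e_i+\eps\sum_{j\ne i}q^\star_{ij}R^{ij}e_j,\qquad
V_i\triangleq\E_iT(z^i)+\eps d\sum_{j\ne i}q^\star_{ij}\Delta_{ij},\qquad
\bar V\triangleq\sum_i\nu_iV_i .
\end{equation}
These quantities involve only i.i.d.\ observations and the static problem~\eqref{eq:team}.

\begin{theorem}[\textbf{Optimality of the team policy}]\label{th:opt}
We have
\begin{equation}
|J_G^\star-(g-\bar V)|\le C\eps^2L^2 .
\end{equation}
Moreover, if $\eps L\le\zeta\le c$, then the policy $\pi$ given by~\eqref{eq:policy} with any $\zeta$-accurate model satisfies
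\begin{equation}
J^\star_G-J(\pi)\le C\eps L\zeta .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:opt}. With a known model we may take $\zeta=\eps L$. Hence planning over future beliefs, or signaling through the state, can gain at most $O(\eps^2L^2)$. The same accuracy can be reached from data.

\begin{theorem}[\textbf{Learning the optimal policy}]\label{th:learn}
Let $\eta\in(0,1)$, and suppose that $\zeta\triangleq\eps L+L/\sqrt{\eta\eps N}\le c$. With probability at least $1-\eta$, Algorithm~\ref{alg} yields
\begin{equation}
J^\star_G-J(\pi_N)\le C\eps L\zeta .
\end{equation}
Moreover, $\limsup_{N}\,[J_G^\star-J(\pi_N)]\le C\eps^2L^2$ almost surely.
\end{theorem}

The proof is in Appendix~\ref{app:learn}. For fixed $\eta$, the gap is $o(\eps)$ once $\eps N/L^4\to\infty$, that is, after polylogarithmically many state changes. This is optimal up to logarithms, since in $o(1/\eps)$ steps even a fully informed learner is unlikely to see a transition.

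It remains to evaluate $\bar V$. For a finite sum $f(x)=\sum_mw_m\min(x,x_m)$ with $w_m,x_m>0$, put
\begin{equation}
\Theta(f)\triangleq\sum_mw_m\log x_m .
\end{equation}
Here the $x_m$ are the kinks of $f$, and the $w_m$ are the drops in its slope. Consider
\begin{equation}
T_{ij}(x)\triangleq T(e_i+xe_j),\qquad T^0_{ij}(x)\triangleq\min_a\,[\Delta(i,a)+x\Delta(j,a)] .
\end{equation}
Both functions are concave, nondecreasing, bounded, and piecewise linear, and both equal $x\Delta_{ij}$ near zero. They therefore have the above form, with $\sum_mw_m=\Delta_{ij}$. Let $R^{ij}_\infty\triangleq\sum_{m\ge1}\Lambda^{ij}_1\cdots\Lambda^{ij}_m$, let $U$ be an independent uniform variable on $[0,1]$, and define
\begin{equation}
\kappa_{ij}\triangleq\frac{\E_j(\log\Lambda^{ij})^2}{2D_{ij}^2}-1-\frac{\E_i\log(R^{ij}_\infty+U)}{D_{ij}} .
\end{equation}

\begin{theorem}[\textbf{Price of decentralization}]\label{th:price}
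Suppose that, whenever $q^\star_{ij}\Delta_{ij}>0$, the values of $\log\Lambda^{ij}$ are not all integer multiples of one number. With sums over these pairs,
\begin{equation}\label{eq:expansion}
J^\star_G=g-\eps\sum_{i,j}\nu_iq^\star_{ij}\left[\frac{\Delta_{ij}}{D_{ij}}\log\frac1{\eps q^\star_{ij}}+(\kappa_{ij}+d)\Delta_{ij}+\frac{\Theta(T_{ij})}{D_{ij}}\right]+o(\eps).
\end{equation}
Consequently, $J^\star_{\rm cen}-J^\star_G=\Gamma\eps+o(\eps)$, where
\begin{equation}\label{eq:Gamma}
\Gamma=\sum_{i,j}\nu_iq^\star_{ij}\Gamma_{ij},\qquad
\Gamma_{ij}\triangleq d\,\Delta_{ij}+\frac{\Theta(T_{ij})-\Theta(T^0_{ij})}{D_{ij}} .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:price}. The number $\Gamma_{ij}$ is the extra cost that the graph imposes on each change from $i$ to $j$. To interpret it, define for a nonempty group $\mathcal M\subseteq\mathcal K$
\begin{equation}
\bar d_{ij}(\mathcal M)\triangleq\sum_\ell\frac{D_{\ell,ij}}{D_{ij}}\max_{k\in\mathcal M}d_{\ell k} .
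\end{equation}
This is the average time that evidence of the change needs to reach the whole group.

\begin{theorem}[\textbf{Closed forms and hardness}]\label{th:forms}
Let $\Delta_{ij}>0$.
\begin{enumerate}
\item[(a)] In general, $0\le\Gamma_{ij}\le\Delta_{ij}\,\bar d_{ij}(\mathcal K)$.
\item[(b)] If $\Delta(s,a)=\sum_k\Delta_k(s,a_k)$ with all $\Delta_k\ge0$, then $\Gamma_{ij}=\sum_k\Delta_k(j,a^i_k)\,\bar d_{ij}(\{k\})$.
\item[(c)] Let $p_{\min}=\min_y\PP_i(Y=y)$. If $\Delta(i,a)>\Delta(i,a^j)/p_{\min}$ for all $a\notin\{a^i,a^j\}$, then $\Gamma_{ij}=\Delta_{ij}\,\bar d_{ij}(\{k:a^i_k\ne a^j_k\})$.
\item[(d)] When the reward is given by a Boolean circuit, deciding whether $\Gamma$ equals a given integer is NEXP-hard. This holds with two states, uncontrolled transitions, and an undirected graph of diameter two.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:forms}. Part (b) applies when the rewards and the rates are sums of single-agent terms. It is a dynamic counterpart of the delay formula in~\cite{Limit}, whose weights come from moment generating functions and not from divergences. Part (c) applies when miscoordination is expensive. Evidence is then useless until it has reached every agent that must switch.

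\section{Illustrative examples}\label{sec:examples}
\emph{Maintenance.} One agent looks after a machine that is broken ($s=0$) or healthy ($s=1$). The likelihoods are any that satisfy Assumption~\ref{as:lik}. Working gives $(q_{01},q_{10})=(9,1)$, resting gives $(1,9)$, and the reward is $s-0.1\,\I\{\text{work}\}$. Equation~\eqref{eq:gap} holds with $g=0.8$, $h(1)-h(0)=0.1$, and $\Delta(\cdot,\text{rest})=0.7$. Always working is therefore optimal, while always resting earns $0.1$.

Consider the mean actor flow $\dot\theta=\E[\rho_n\delta_n\Psi_n]$ with the critic at equilibrium, and write $x_i=\pi(\text{work}|i)$. By Theorem~\ref{th:myopia},
\begin{equation}
\dot\theta^{\rm work}(i)=-\dot\theta^{\rm rest}(i)=x_i(1-x_i)\big[-0.1\,\PP(\tilde s_n=i)+O(p+\eps)\big].
\end{equation}
For small $p+\eps$, the flow converges to always resting, for every $\gamma$ and every initialization.

With the true state as input, the bracket is instead $\PP(s_n=i)[-0.1+8\gamma\eps(\omega(1)-\omega(0))]$. When $1-\gamma\le\eps$, every policy has $\omega(1)-\omega(0)\ge0.9/(1-\gamma+18\gamma\eps)\ge0.9/(19\eps)$. That flow therefore converges to always working. A vanishing tracking error thus lowers the learned reward from $0.8$ to $0.1$. Algorithm~\ref{alg} recovers $0.8$. This does not contradict the finite parameter bounds of~\cite{ZKS}, which concern a fixed discount factor and summable step sizes.

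\emph{Ring.} Place $K$ identical sensors on an undirected ring, and suppose that every agent must switch its action after a change. In an additive task, the graph costs $K/4+O(1)$ steps of delay per change. In a strictly coordinated task it costs exactly $\lfloor K/2\rfloor-1$ steps, about twice as much.

\section{Conclusion}\label{sec:conclusion}
For slowly changing states, the networked Dec-POMDP reduces to a static team problem, and the resulting policy can be learned with one exchange per step. The reduction separates the cost of partial observation from that of decentralization. It also shows that the second cost retains the hardness of general Dec-POMDPs.

The results have limitations. They are asymptotic in $\eps$ for a fixed model, and the team problem can be very large. Messages carry $K$ records instead of one belief vector. Theorem~\ref{th:myopia} concerns mean updates, not individual sample paths. Ties among optimal actions and action-dependent likelihoods are not covered.

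\appendices
\section{Proofs of Lemma~\ref{lem:blind} and Theorem~\ref{th:myopia}}\label{app:myopia}
Under the behavioral policy, the state is a Markov chain with matrix $\bar P=I+\eps\bar Q$, where $\bar Q=\sum_ab(a)Q^a$ is irreducible. Its stationary law $\bar\nu>0$ does not depend on $\eps$. As $\eps\to0$,
\begin{equation}\label{eq:mix}
\bar P^{\lceil1/\eps\rceil}\to e^{\bar Q},\quad\text{a matrix with positive entries.}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:blind}]
Condition on $\mathcal F_n$. Then $\tilde s_{k,n+m}$ is a function of the block $(\xi_{n+1},\dots,\xi_{n+m})$. Let $\mu$ be the conditional law of this block, and let $\mu_j$ be its law given $s_{n+1}=j$. Given also $a_n=a$, its law is
\begin{equation}
\mu_{s_n}+\eps\sum_{j\ne s_n}q_{s_nj}(a)(\mu_j-\mu_{s_n}).
\end{equation}
The laws $\mu$ and $\mu_j$ are mixtures of products of $m$ likelihoods, so $\mu_j\le\Lambda_{\max}^m\mu$. Put $e_n=\PP(\tilde s_{k,n+m}\ne s_n|\mathcal F_n)$. Under every $\mu_j$, the mean of $v(\tilde s_{k,n+m})$ is within $\Lambda_{\max}^me_n$ of $v(s_n)$. The maximum in the lemma is therefore at most $C\eps\Lambda_{\max}^me_n$. Finally, $\E e_n\le p+C\eps m$.
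\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:myopia}]
Let $\tilde\nu_i=K^{-1}\sum_k\PP(\tilde s_{k,n}=i)\ge\bar\nu_i-p>0$. Since $\E[\rho_n|\mathcal F_n]=1$, the matrix
\begin{equation}
\tilde P_{ij}=\frac1{K\tilde\nu_i}\sum_k\E\big[\rho_n\I\{\tilde s_{k,n}=i,\ \tilde s_{k,n+1}=j\}\big]
\end{equation}
is stochastic. Equation~\eqref{eq:critic} reads $\omega=\tilde r+\gamma\tilde P\omega$ with $\|\tilde r\|_\infty\le R_{\max}$. It has a unique solution, which satisfies $(1-\gamma)\|\omega\|_\infty\le R_{\max}$. Hence $\|(I-\tilde P)\omega\|_\infty\le2R_{\max}$.

Put $v=\omega-\min_i\omega(i)$ and $\sigma=\max_iv(i)$. Then
\begin{equation}
\frac1K\sum_k\E\Big[\rho_nv(\tilde s_{k,n})\big(v(\tilde s_{k,n})-v(\tilde s_{k,n+1})\big)\Big]=\sum_i\tilde\nu_iv(i)\,[(I-\tilde P)v](i)\le2R_{\max}\sigma .
\end{equation}
By Lemma~\ref{lem:blind}, replacing $\rho_n$ by $1$ changes the left side by at most $C\eps(p+\eps)\sigma^2$. Stationarity then gives
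\begin{equation}\label{eq:dirichlet}
\frac1{2K}\sum_k\E\big(v(\tilde s_{k,n+1})-v(\tilde s_{k,n})\big)^2\le2R_{\max}\sigma+C\eps(p+\eps)\sigma^2 .
\end{equation}

If $\sigma>0$, there is a nonempty proper subset $\mathcal U\subset\mathcal S$ on which $v$ exceeds all its other values by at least $\sigma/S$. Let $N=\lceil1/\eps\rceil$. By~\eqref{eq:mix}, $\PP(s_0\in\mathcal U,s_N\notin\mathcal U)\ge c_1$ for a constant $c_1>0$. A union bound yields
\begin{equation}
N\,\PP(\tilde s_{k,n}\in\mathcal U,\ \tilde s_{k,n+1}\notin\mathcal U)\ge c_1-2p .
\end{equation}
For small $p+\eps$, the left side of~\eqref{eq:dirichlet} is thus at least $c\eps\sigma^2$, and we conclude that $\sigma\le C/\eps$.

Finally, $\E[\rho_n\Psi^u_{k,n}(i)|\mathcal F_n]=0$ and $\E[\rho_n|\Psi^u_{k,n}(i)|\,|\mathcal F_n]\le2\pi_k(u|i)(1-\pi_k(u|i))$. Therefore $\delta_{k,n}-r_{k,n}$ contributes only through the variation of $\E[\omega(\tilde s_{k,n+1})|\mathcal F_n,a_n=a]$ with $a$. By Lemma~\ref{lem:blind}, this variation has mean at most $C\eps(p+\eps)\sigma\le C(p+\eps)$.
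\end{proof}

\section{Proof of Theorem~\ref{th:opt}}\label{app:opt}
\begin{proof}
Fix an admissible policy. Let $\mathcal E_n=\E\Delta(s_n,a_n)$ and $\bar{\mathcal E}_N=N^{-1}\sum_{n<N}\mathcal E_n$. The symbol $o_N(1)$ denotes terms that vanish as $N\to\infty$ with $\eps$ fixed. The constant rule $a^i$ and the identity $\E_iR^{ij}=L$ show that $0\le V_i\le C\eps L$.

\emph{Step 1: time averages.} For any vector $v$, we have $\E[v(s_{n+1})-v(s_n)]=\eps\E(Q^{a_n}v)(s_n)$. The time average of $\E(Q^{a_n}v)(s_n)$ therefore tends to zero. Taking $v=h$ gives
\begin{equation}\label{eq:loss}
g-J(\pi)=\limsup_N\bar{\mathcal E}_N .
\end{equation}
Next take $v$ with $Q^\star v=V-\bar V\mathbf 1$ and $\|v\|_\infty\le C\eps L$, which exists by irreducibility. Assumption~\ref{as:mdp} gives $\PP(a_n\ne a^{s_n})\le C\mathcal E_n$. Hence
\begin{equation}\label{eq:occupancy}
\Big|\frac1N\sum_{n<N}\E V_{s_n}-\bar V\Big|\le C\eps L\,\bar{\mathcal E}_N+o_N(1).
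\end{equation}

\emph{Step 2: reduction to one window.} Let $n\ge2L+d$ and $t=n-d-L$. Let $\mathcal H_t$ consist of the seed and of all states and observations up to time $t$. Condition on $\mathcal H_t$ and write $i=s_t$. For $t\le\tau\le n$, the action $a_\tau$ is now a function of $\xi_{t+1},\dots,\xi_\tau$. Let $\E_{j,m}$ refer to independent observations $\xi_{t+1},\dots,\xi_n$, of which the last $m$ come from state $j$ and the others from state $i$. Define
\begin{equation}\label{eq:Phi}
\Phi_n\triangleq\E_i\Delta(i,a_n)+\eps\sum_{j\ne i}\sum_{m=1}^{L+d}\E_{j,m}\big[q^\star_{ij}\Delta(j,a_n)\big].
\end{equation}
Let $\Phi'_n$ be the same expression with $q_{ij}(a_{n-m})$ in place of $q^\star_{ij}$.

The joint probability of a state path and the observations is a product of likelihoods and transition probabilities. On the constant path, the transition probabilities multiply to $1+O(\eps L)$. On the path that jumps once, to $j$ at time $n-m+1$, they multiply to $\eps q_{ij}(a_{n-m})(1+O(\eps L))$. All other paths have total probability $O(\eps^2L^2)$. Since $\Delta\ge0$,
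\begin{equation}
\E[\Delta(s_n,a_n)|\mathcal H_t]=(1+O(\eps L))\Phi'_n+O(\eps^2L^2).
\end{equation}
The action $a_{n-m}$ has the same law under $\E_{j,m}$ as under $\E_i$. Hence
\begin{equation}
|\Phi'_n-\Phi_n|\le C\eps\sum_{\tau=t}^{n-1}\PP_i(a_\tau\ne a^i)\le C\eps\sum_{\tau=t}^{n-1}\E[\Delta(s_\tau,a_\tau)|\mathcal H_t],
\end{equation}
where the second inequality follows by keeping only the constant path. Taking expectations and averaging over $2L+d\le n<N$, we obtain
\begin{equation}\label{eq:window}
\Big|\bar{\mathcal E}_N-\frac1N\sum_n\E\Phi_n\Big|\le C\eps L\,\bar{\mathcal E}_N+C\eps^2L^2+o_N(1).
\end{equation}

\emph{Step 3: converse.} Split the window into $Z=(\xi_{t+1},\dots,\xi_{n-d})$ and $Y$. By admissibility, $a_n=\phi_Z(Y)$ for a team rule $\phi_Z$ determined by $\mathcal H_t$ and $Z$.

For $m>d$, under $\E_{j,m}$ the block $Y$ comes from state $j$, and $Z$ has density $\prod_{\tau=n-m+1}^{n-d}\Lambda^{ij}_\tau$ relative to $\PP_i$. The first term of~\eqref{eq:Phi} and the terms with $m>d$ therefore add up to $\E_i\langle z^i,\alpha(\phi_Z)\rangle$.

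For $m\le d$, the block $Z$ has law $\PP_i$. If $\phi_Z$ is the constant rule $a^i$, then $\Delta(j,a_n)=\Delta_{ij}$. Every other rule has $\alpha_i(\phi_Z)\ge c$, because the likelihoods are positive. Thus $|\E_{j,m}\Delta(j,a_n)-\Delta_{ij}|\le C\E_i\alpha_i(\phi_Z)$. Altogether,
\begin{equation}\label{eq:static}
\Phi_n=(1+O(\eps))\,\E_i\langle z^i,\alpha(\phi_Z)\rangle+\eps d\sum_{j\ne i}q^\star_{ij}\Delta_{ij}\ \ge\ V_i-C\eps^2L .
\end{equation}
Together with~\eqref{eq:occupancy} and~\eqref{eq:window}, this gives $(1+C\eps L)\bar{\mathcal E}_N\ge\bar V-C\eps^2L^2-o_N(1)$. Since $\bar V=O(\eps L)$, every admissible policy satisfies
\begin{equation}\label{eq:converse}
g-J(\pi)\ge\bar V-C\eps^2L^2 .
\end{equation}

\emph{Step 4: achievability.} Now use the policy~\eqref{eq:policy}, so that $\phi_Z=\phi_n$. Accuracy implies $|\hat\Delta-\Delta|\le C\zeta\Delta$ entrywise. The reference state $\hat s_t$ is determined by $\mathcal H_t$. We distinguish two cases.

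Suppose that $\hat s_t=i$. Comparing $\phi_n$ with a minimizer for $T(z^i)$ gives
\begin{equation}
\langle z^i,\alpha(\phi_n)\rangle\le(1+C\zeta)T(z^i)+C\|\hat z-z^i\|_1 .
\end{equation}
Since $\E_i\|\hat z-z^i\|_1\le S\eps L\zeta$, the equality in~\eqref{eq:static} yields $\Phi_n\le V_i+C\eps L\zeta$.

Suppose instead that $\hat s_t=i'\ne i$. Comparing $\phi_n$ with the constant rule $a^i$ gives $\hat z(i)\hat\alpha_i(\phi_n)\le C\sum_{j\ne i}\hat z(j)$. As $\alpha_i$ is bounded and $\min(1,x)\le\sqrt x$,
\begin{equation}\label{eq:wrong}
\alpha_i(\phi_n)\le C\Big(\sum_{j\ne i}\hat z(j)/\hat z(i)\Big)^{1/2}.
\end{equation}
Because $\hat q_{i'i}\ge\eps$, we have $\hat z(i)\ge\eps^2\prod_{\tau=t+1}^{t+L}\Lambda_\tau^{i'i}$. The sum in~\eqref{eq:wrong} is therefore bounded by a sum of at most $SL$ terms of the form
\begin{equation}
\eps^{-2}\prod_{\tau=t+1}^{t+L}\frac{\Lk(\xi_\tau|j_\tau)}{\Lk(\xi_\tau|i)},\qquad j_\tau\ne i\ \text{ for all }\tau .
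\end{equation}
Under $\PP_i$, the square root of each term has mean at most $\eps^{-1}\lambda^L\le\eps$. Hence $\E_i\alpha_i(\phi_n)\le C\eps L$, and~\eqref{eq:Phi} gives $\Phi_n\le C\eps L$.

The second case requires either a jump in the window of $\hat s_t$ or a maximum likelihood error on a constant path. For $j\ne i$, Markov's inequality gives $\PP_i(\Lambda_1^{ij}\cdots\Lambda^{ij}_L\ge1)\le\lambda^L$. Under any policy, therefore,
\begin{equation}\label{eq:ML}
\PP(\hat s_t\ne s_t)\le C\eps L+S\lambda^L=O(\eps L).
\end{equation}
It follows that $\E\Phi_n\le\E V_{s_t}+C\eps L\zeta$. Equations~\eqref{eq:loss}, \eqref{eq:occupancy}, and~\eqref{eq:window} now give
\begin{equation}\label{eq:achieve}
g-J(\pi)\le\bar V+C\eps L\zeta .
\end{equation}
The model $\hat q_{ij}=\max(\eps,q^\star_{ij})$, $\hat\Delta=\Delta$ is $\eps L$-accurate. Both claims thus follow from~\eqref{eq:converse} and~\eqref{eq:achieve}.
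\end{proof}

\section{Proof of Theorem~\ref{th:learn}}\label{app:learn}
\begin{proof}
\emph{Means.} Let $W(s,j)=\PP(\hat s_{m+L}=j|s_m=s)$ under the behavioral policy. This matrix does not depend on $m$, and $W=I+O(\eps L)$ by the argument for~\eqref{eq:ML}. The estimate $\hat s_{m+L}$ uses only observations after time $m$, and $\hat s_{m+L+1}$ uses only observations after time $m+1$. The Markov property gives
\begin{equation}
\E[M^{ij}_m(a)|\mathcal F_m]=\I\{\hat s_m=i\}\,\big[(I+\eps Q^a)W-W\big](s_m,j)=\eps\,\I\{\hat s_m=i\}\,(Q^aW)(s_m,j).
\end{equation}
By~\eqref{eq:ML}, the three variables
\begin{equation}\label{eq:three}
\I\{\hat s_m=i\},\qquad \eps^{-1}M^{ij}_m(a),\qquad\I\{\hat s_m=i,a_m=a\}\,\bar r_m/b(a)
\end{equation}
have means $\PP(s_m=i)$ times $1$, $q_{ij}(a)$, and $r(i,a)$, respectively, up to errors $O(\eps L)$. By~\eqref{eq:mix}, the rows of $\bar P^m$ are within $Ce^{-c\eps m}$ of $\bar\nu$. The average of $\PP(s_m=i)$ over $N$ consecutive times is therefore $\bar\nu_i+O(1/(\eps N))$.

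\emph{Variances.} Let $F_m$ be a bounded function of the variables at times $m-L+1,\dots,m+L+1$ that is $\mathcal F_{m+L+1}$-measurable. Suppose that $\E[\,|F_m|\mid s_{m-L+1}]\le\beta$. Covariances at lags up to $2L$ are $O(\beta)$. At lag $2L+l$, conditioning on $\mathcal F_{m+L+1}$ bounds them by $C\beta^2e^{-c\eps l}$. The average of $N$ terms thus has variance at most
\begin{equation}
C(\beta L+\beta^2/\eps)/N .
\end{equation}
For $F_m=M^{ij}_m(a)$ we may take $\beta=C\eps L$, since a nonzero value requires a jump or a maximum likelihood error on a constant path. For the other two variables in~\eqref{eq:three}, take $\beta=C$. The averages of all three variables then have variance at most $CL^2/(\eps N)$.

By Chebyshev's inequality and a union bound, with probability at least $1-\eta$ all estimates in~\eqref{eq:est} are within $C\zeta$ of $q_{ij}(a)$ and $r(i,a)$. By the ergodic theorem, the averages also converge almost surely to their stationary means. Almost surely, the errors are therefore eventually at most $C\eps L$.

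\emph{Accuracy of the model.} Normalize one entry of $h$ to zero. The equations $\Delta(i,a^i)=0$ then form a nonsingular linear system for $(g,h)$. The solution of the estimated system is within $C\zeta$ of $(g,h)$. The corresponding gaps are within $C\zeta$ of $\Delta$ and vanish at $a^i$, so they are positive elsewhere when $\zeta\le c$. This solution therefore solves~\eqref{eq:gap} for the estimated model, and it is the only one because all estimated rates are positive. Thus $\hat a^i=a^i$, the learned model is $C\zeta$-accurate, and Theorem~\ref{th:opt} applies. The almost sure statement follows in the same way with $\zeta=\eps L$.
\end{proof}

\section{Proof of Theorem~\ref{th:price}}\label{app:price}
We use Blackwell's renewal theorem on the line~\cite[Sec.~XI.9]{Feller} in the following form. Let $\Sigma_n$ be a random walk from zero with non-arithmetic steps of finite mean $D>0$. Let $f$ be bounded, compactly supported, and Riemann integrable. Then $\sum_{n\ge0}\E f(y-\Sigma_n)$ is bounded in $y$ and tends to $D^{-1}\int f$ as $y\to\infty$.

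\begin{proof}
By Theorem~\ref{th:opt}, it suffices to expand each $V_i$.

\emph{Step 1: the alternatives decouple.} Let $z=e_i+\sum_{j\ne i}z_je_j$. There is $c_0>0$ such that the constant rule $a^i$ is optimal when all $z_j\le c_0$. In that case $T(z)=\sum_jT_{ij}(z_j)$.

Otherwise, let $z_j>c_0$ be the largest of these weights. Both $T(z)$ and $\sum_{j'}T_{ij'}(z_{j'})$ lie between $T_{ij}(z_j)$ and $T_{ij}(z_j)+C\sum_{j'\ne i,j}z_{j'}$. For $\vartheta\in(1/2,1)$, we also have $z_{j'}\le c_0^{1-2\vartheta}(z_jz_{j'})^\vartheta$. In both cases,
\begin{equation}
\Big|T(z)-\sum_{j\ne i}T_{ij}(z_j)\Big|\le C\sum_{\substack{j,j'\ne i\\ j\ne j'}}(z_jz_{j'})^\vartheta .
\end{equation}
For distinct $i,j,j'$, we have $\E_i(\Lambda^{ij}\Lambda^{ij'})^{1/2}\le\lambda$ and $\E_i(\Lambda^{ij})^{1/2}\le\lambda$. Fix $\vartheta>1/2$ so close to $1/2$ that the corresponding moments of order $\vartheta$ are at most some $\varrho<1$. Subadditivity of $x^\vartheta$ gives
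\begin{equation}
\E_i(R^{ij}R^{ij'})^\vartheta\le\sum_{m,m'\ge1}\varrho^{\max(m,m')}<\infty .
\end{equation}
Consequently,
\begin{equation}\label{eq:decouple}
\E_iT(z^i)=\sum_{j\ne i}\E_iT_{ij}(\eps q^\star_{ij}R^{ij})+O(\eps^{2\vartheta}).
\end{equation}
The terms with $q^\star_{ij}\Delta_{ij}=0$ vanish.

\emph{Step 2: a renewal identity.} Fix one of the remaining pairs, and write $R=R^{ij}_\infty$, $\Lambda=\Lambda^{ij}$, and $D=D_{ij}$. Since $\E_i\sqrt R\le\sum_m\lambda^m$, the variable $\log(R+U)$ is integrable. Let
\begin{equation}
F(x)=\E_i\min(R,x),\qquad H(x)=\E_i\min(1+R,x)-F(x)=\PP_i(R+U\le x).
\end{equation}
We have $R=\Lambda_1(1+R')$, where $R'$ is a copy of $R$ independent of $\Lambda_1$. Changing the law of $\Lambda_1$ from $\PP_i$ to $\PP_j$ gives
\begin{equation}
F(x)=\E_j\big[F(x/\Lambda)+H(x/\Lambda)\big].
\end{equation}
Let $\Sigma_n$ be a random walk, independent of $(R,U)$, whose steps have the law of $\log\Lambda$ under $\PP_j$. Since $F(x)\le C\sqrt x$ and $\E e^{-\Sigma_n/2}\le\lambda^n$, iterating leaves no remainder, and
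\begin{equation}\label{eq:renewal}
F(x)=\sum_{n\ge1}\PP\big(\Sigma_n\le\log x-\log(R+U)\big).
\end{equation}
Consider $f(y)=\I\{y\ge0\}-[y^+-\E(y-\Sigma_1)^+]/D$. It has compact support because the steps are bounded, and its integral is $\E\Sigma_1^2/(2D)$. Telescoping gives
\begin{equation}
\sum_{n\ge0}\E f(y-\Sigma_n)=\sum_{n\ge0}\PP(\Sigma_n\le y)-\frac{y^+}{D}.
\end{equation}
By Blackwell's theorem, this expression is bounded and tends to $\E\Sigma_1^2/(2D^2)$. Removing the term $n=0$ and applying dominated convergence in~\eqref{eq:renewal}, we get
\begin{equation}\label{eq:F}
F(x)=\frac{\log x}{D}+\kappa_{ij}+o(1),\qquad x\to\infty .
\end{equation}

\emph{Step 3: conclusion.} For $x=O(1/\eps)$,
\begin{equation}
0\le F(x)-\E_i\min(R^{ij},x)\le\sqrt x\sum_{m>L}\lambda^m=O(\eps^{3/2}).
\end{equation}
Write $T_{ij}(x)=\sum_mw_m\min(x,x_m)$ and $q=q^\star_{ij}$. Applying~\eqref{eq:F} at each point $x_m/(\eps q)$ gives
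\begin{equation}
\E_iT_{ij}(\eps qR^{ij})=\eps q\left[\frac{\Delta_{ij}}{D}\log\frac1{\eps q}+\kappa_{ij}\Delta_{ij}+\frac{\Theta(T_{ij})}{D}\right]+o(\eps).
\end{equation}
Substituting into~\eqref{eq:decouple} and~\eqref{eq:V} proves~\eqref{eq:expansion}. On the complete graph, $d=0$ and $T_{ij}=T^0_{ij}$. Subtracting the two expansions proves~\eqref{eq:Gamma}.
\end{proof}

\section{Proof of Theorem~\ref{th:forms}}\label{app:forms}
\begin{proof}
The functional $\Theta$ is additive, and we need two further properties. First, $\int_0^\infty[\min(x,x_1)-\min(x,x_2)]x^{-2}dx=\log(x_1/x_2)$. For functions with the same slope at zero, this gives
\begin{equation}\label{eq:mono}
\Theta(f_1)-\Theta(f_2)=\int_0^\infty\frac{f_1(x)-f_2(x)}{x^2}\,dx .
\end{equation}
Second, let $\Lambda'$ be the likelihood ratio of $j$ to $i$ for some entries of $Y$. If a single decision has optimal cost $f(x)$ without data, then its optimal cost with these entries is $\E_if(x\Lambda')$. Since $\min(x\Lambda',x_m)=\Lambda'\min(x,x_m/\Lambda')$,
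\begin{equation}\label{eq:shift}
\Theta\big(\E_if(\cdot\,\Lambda')\big)=\Theta(f)-f'(0)\,\E_j\log\Lambda' .
\end{equation}
For all of $Y$, we have $\E_j\log\Lambda'=dD_{ij}$. For the entries seen by every member of $\mathcal M$, we have $\E_j\log\Lambda'=(d-\bar d_{ij}(\mathcal M))D_{ij}$.

\emph{(a)} Revealing all of $Y$ to every agent cannot increase $T_{ij}$. Restricting the agents to the entries seen by everyone cannot decrease it. Apply~\eqref{eq:mono} and~\eqref{eq:shift} with $f=T^0_{ij}$.

\emph{(b)} Both $T_{ij}$ and $T^0_{ij}$ split into sums over the agents. Apply~\eqref{eq:shift} to $f(x)=\min_u[\Delta_k(i,u)+x\Delta_k(j,u)]$, whose slope at zero is $\Delta_k(j,a^i_k)$, and sum over $k$.

\emph{(c)} A rule that takes a value outside $\{a^i,a^j\}$ has $\alpha_i>\Delta(i,a^j)$, so it is worse than the constant rule $a^j$. For the remaining rules, each agent in $\mathcal M=\{k:a^i_k\ne a^j_k\}$ can determine the joint action from its own entries. Changing an entry that one of these agents does not see therefore leaves the joint action unchanged. Hence the rule depends only on the entries seen by all of $\mathcal M$. Conversely, every such rule is a team rule. Apply~\eqref{eq:shift} with $f(x)=T^0_{ij}(x)=\min(x\Delta_{ij},\Delta(i,a^j))$.

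\emph{(d)} Given a circuit for the adjacency relation of a loopless graph on $\{0,1\}^m$, deciding whether that graph is 3-colorable is NEXP-complete~\cite{PY}. By prefixing all vertex labels with $01$, we may assume that $0^m$ and $1^m$ are isolated. We use a two-agent consistency test, as in~\cite{NEXP}.

Take $\mathcal S=\{0,1\}$ and $q_{01}=q_{10}=1$. There are $2m$ sensors. Each observes a bit that equals one with probability $1/3$ in state $0$ and $1/2$ in state $1$, and acts by reporting a bit. Two further agents observe nothing and each choose one of three colors. The first is linked to the first $m$ sensors, and the second to the last $m$. A hub with no observation and a single action is linked to everyone. Thus $d=1$. Within $Y$, each sensor sees only its own bit, and each coloring agent sees only its own block.

The reports spell two vertices $u$ and $v$. Let $\chi(a)=1$ in the following cases, and $\chi(a)=0$ otherwise:
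\begin{itemize}
\item $u=v$ and the two colors differ;
\item $u$ and $v$ are adjacent and the two colors agree;
\item a coloring agent whose reported vertex is $0^m$ or $1^m$ does not choose the first color.
\end{itemize}
Let $-r(s,a)$ be $\chi(a)$ plus the number of reports that differ from $s$. Then $g=0$, $\Delta=-r$, and the optimal actions are unique. The condition of Theorem~\ref{th:price} holds because $\log(3/2)/\log(3/4)$ is irrational.

Let $T'_{ij}\le T_{ij}$ be the team value with $\chi$ removed. With or without $\chi$, we have $T^0_{ij}(x)=2m\min(1,x)$. Each sensor has $\bar d_{ij}(\{k\})=(2m-1)/(2m)$. The calculation in (b), together with~\eqref{eq:mono}, gives
\begin{equation}
\Gamma_{ij}=2m-1+\frac1{D_{ij}}\int_0^\infty\frac{T_{ij}(x)-T'_{ij}(x)}{x^2}\,dx .
\end{equation}
For each $x$, the value $T'_{ij}(x)$ is attained either when all sensors report the same constant or when all report their own bits. In both cases, each coloring agent knows its reported vertex. If the graph is 3-colorable, the two agents can therefore keep $\chi=0$, and $T_{ij}=T'_{ij}$.

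For $x$ near $1$, reporting the observed bit is the unique optimal rule for each sensor. Every pair $(u,v)$ then has positive probability, so $\chi\equiv0$ would force both coloring agents to use the same proper coloring. If no such coloring exists, then $T_{ij}>T'_{ij}$ on an interval. Hence $\Gamma=(\Gamma_{01}+\Gamma_{10})/2$ equals $2m-1$ if and only if the graph is 3-colorable.
\end{proof}

\end{document}
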